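\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\begin{document}

\title{\LARGE\bfseries A short proof that the Anderson--Weber strategy\\ is not optimal on $K_4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In symmetric rendezvous search on $n$ locations, a player using the
Anderson--Weber strategy spends each block of $n-1$ steps at home with
probability $p$, and otherwise on a random tour. Weber showed in 2009,
by a large computation, that this is not optimal for $n=4$. In 2026
Cembrano, Fischer and Klimm found a simple modification that beats it
for every $n\geq4$, but their analysis is intricate. We give a one-page
proof that for $n=4$ and any $p<1$, a single use of their modification
saves exactly $(1-p)^6/81$ steps on average. With a suitable labelling
of the locations, the calculation comes down to evaluating one
$3\times3$ quadratic form at $(1,-2,1)$. A separate short argument
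shows that there is a saving for every $n\geq5$, without estimating its
size.
\end{abstract}

\section{The Anderson--Weber strategy}

Two players begin at different vertices of the complete graph $K_n$,
called their homes. At each step $1,2,\dots$ each of them may occupy
any location he likes, and they meet when they choose the same one.
They have no names for the locations in common, and must use the same
randomized strategy, with independent randomness. The problem is to
make the expected meeting time as small as possible.

The strategy AW of Anderson and Weber (1990) divides time into blocks
of $n-1$ steps. Before each block a player tosses a coin. With
probability $p$ he waits at home throughout the block. Otherwise he
makes a \emph{tour}, visiting the other $n-1$ locations in a uniformly
random order. A block in which one player waits and the other tours is
certain to produce a meeting.

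For a suitable $p$, AW is optimal when $n=2$ (Anderson and Weber, 1990)
and when $n=3$ (Weber, 2012). Weber (2009) discovered that on $K_4$ it
can be beaten by making successive tours dependent. He found his
strategy from a negative eigenvalue of a $15\times15$ matrix, and
evaluated it by running through $1585^2$ pairs of paths. Cembrano,
Fischer and Klimm (2026) introduced a simpler strategy,
First-Same-or-Different, and proved that it beats AW for all $n\geq4$,
finding the exact gain for $n=4$. Their proof counts shifted
derangements, finds the expected position of the first coincidence
between two permutations, conditions on a meeting in the third block,
and assembles the pieces by a renewal argument (their Theorems 2 and 3
and Lemmas 5--8). Du (2026) has a still faster strategy on $K_4$,
certified by computer.

The strategy in this paper is that of Cembrano, Fischer and Klimm, used
just once. From them also come the idea of classifying pairs of tours by
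their first locations, and the observation that on $K_4$ the gain lies
in meeting earlier within the third block. Our contribution is a shorter
proof. We label the locations so that tours beginning at $x$ and $y$
fail to meet with probability $(1-xy)/2$. The effect of two failures can
then be found by multiplying two brackets, and none of the machinery
just listed is needed. Section 2 is the whole proof for $K_4$. Section 3
is a supplement on larger $n$.

Consider, then, AW on $K_4$. If $p=1$ the players never meet, so we fix
$0\leq p<1$ and write $w$ for the expected meeting time. The blocks are
independent and each has the same positive chance of success, so $w$ is
finite. That is all we need to know about it. For comparison, the best
choice is $p\approx0.321983$, which gives $w\approx3.42466$ (Weber,
2009).

\section{Beating Anderson--Weber on $K_4$}

Call the first location of a tour its \emph{start}. The modified
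strategy is AW with one exception.
\begin{quote}
A player who has toured in blocks 1 and 2, and whose coin tells him to
tour in block 3, begins that tour so that \emph{his three starts are
all the same or all different}. He visits the remaining locations in
random order.
\end{quote}
On $K_4$ exactly one start obeys this rule, and a player can find it
without any shared labelling. We shall show that the meeting time $T'$
of this strategy has mean $w-(1-p)^6/81$.

For the analysis, give both homes the label $0$, and the other two
locations the labels $-1$ and $1$. A tour by either player is then an
ordering of $-1,0,1$. Two touring players meet exactly when they are at
the same nonzero label at the same step. If this never happens in the
block, we say that they \emph{miss}. Suppose their starts are $x$ and
$y$, and their tours are otherwise random.
\begin{enumerate}
\item If $x=y\neq0$, they meet at step 1.
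\item If $x=-y\neq0$, no nonzero label remains for both to visit, and
  they miss.
\item If $x=y=0$, then with probability $1/2$ they take $-1$ and $1$ in
  the same order and meet at step 2. Otherwise they miss.
\item If just one of $x,y$ is $0$, one nonzero label remains for both
  to visit. They meet there at step 2 or at step 3, with probability
  $1/4$ each. Otherwise they miss.
\end{enumerate}
In all four cases
\begin{equation}\label{miss}
P(\text{miss}\mid x,y)=\tfrac12(1-xy).
\end{equation}
If AW is played after this block, a miss leads to a meeting after
$u=3+w$ steps on average, counted from the beginning of the block. So the
same list gives the expected time to meet from starts $x,y$ as the
$(x,y)$ entry of
\[
C=\begin{pmatrix}
1&\frac54+\frac u2&u\\[3pt]
\frac54+\frac u2&1+\frac u2&\frac54+\frac u2\\[3pt]
u&\frac54+\frac u2&1
\end{pmatrix},
\]
with rows and columns in the order $-1,0,1$.

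The modified strategy agrees with AW outside block 3. Players who reach
that block without meeting have had matching coin tosses in blocks 1 and
2. Hence the exception matters only on the event $F$ that both toured
twice and they missed twice. By \eqref{miss}, $P(F)=(1-p)^4/4$.

Suppose both players' coins call for tours in blocks 1 and 2, and think
of these tours as drawn in advance. Let $x_1,x_2$ be player I's starts,
and $x_3$ the start that the rule prescribes should he tour again.
Define $y_1,y_2,y_3$ likewise for player II. The nine equally likely
pairs $(x_1,x_2)$ divide as follows:
\[
\begin{array}{ll}
x_3=0:& (0,0),\ (1,-1),\ (-1,1);\\[2pt]
x_3=s=\pm1:\quad& (s,s),\ (0,-s),\ (-s,0).
\end{array}
\]
Thus $x_3$ is uniform. Given $x_3=x$, both $x_1$ and $x_2$ have mean
$0$, and $x_1x_2$ has mean $v_x/3$, where
\[
v^\top=(v_{-1},v_0,v_1)=(1,-2,1).
\]
The players are independent, so by \eqref{miss} the chance of two
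misses, given $x_3=x$ and $y_3=y$, is
\[
\tfrac14\,E\bigl[(1-x_1y_1)(1-x_2y_2)\bigm| x_3=x,\ y_3=y\bigr]
=\tfrac14\Bigl(1+\frac{v_xv_y}{9}\Bigr).
\]
Since the overall chance of two misses is $1/4$, it follows that
\begin{equation}\label{law}
P(x_3=x,\ y_3=y\mid F)=\frac19+\frac{v_xv_y}{81}.
\end{equation}

Under AW the corresponding probability is $1/9$. The entries of $v$ sum
to zero, so in \eqref{law} each player's start, taken alone, is still
uniform. Nothing changes, therefore, unless both players tour in block
3. Their fresh coin tosses make this happen with probability $(1-p)^2$,
and then the expected meeting time changes by $v^\top Cv/81$. Now
$Cv=(-\frac32,\frac12,-\frac32)^\top$, so $v^\top Cv=-4$, and
\[
ET'=w+\frac{(1-p)^4}{4}\times(1-p)^2\times\frac{-4}{81}
   =w-\frac{(1-p)^6}{81}.
\]
This holds for every $p<1$, including the best one. \textbf{Hence AW is
not optimal on $K_4$.}\hfill$\square$

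\medskip
At $p\approx0.321983$ the saving is about $0.00120$, against about
$0.000147$ in Weber (2009). We can also check the answer against that of
Cembrano, Fischer and Klimm, who restart the strategy every nine steps.
The cancellation of $u$ in $v^\top Cv$ says that the chance of no
meeting in nine steps is the same as under AW, namely $\rho^3$, where
$\rho=p^2+(1-p)^2/2$. Restarting therefore multiplies the saving by
$1/(1-\rho^3)$, which gives exactly their formula for $n=4$.

\section{More than four locations}

Derangement counts can be avoided for larger $n$ too. Following Weber
(2009), we regard the probability of not meeting as a quadratic form and
look for a direction in which it is negative. Let $m=n-1\geq4$ and
$0\leq p<1$. Use the rule of Section 2, choosing the third start
uniformly among those allowed, and let $T$ and $T'$ be the meeting times
under AW and under the modified strategy. We shall show that
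\begin{equation}\label{dom}
P(T'>t)\leq P(T>t)\quad\text{for all $t$, with strict inequality at
$t=3m$.}
\end{equation}

Label both homes $0$ and the other locations $1,\dots,m-1$. For
$1\leq k\leq m$, let $Q_k$ be the symmetric matrix whose $(x,y)$ entry
is the probability that tours with starts $x,y$ do not meet in their
first $k$ steps. Let $V\subset\mathbb R^m$ consist of the vectors whose
entries sum to zero. We first show that the quadratic form of $Q_k$ is
negative semidefinite on $V$, and that of $Q_m$ negative definite.

The entry of $Q_k$ is $0$ when $x=y\neq0$. Call it $a$ when $x=y=0$,
$b$ when just one start is $0$, and $c$ when the starts are distinct and
nonzero. In these three cases there remain $m-1$, $m-2$ and $m-3$
locations for both players to visit. So take two independent random
orderings of $1,\dots,m-1$, and let $G_j$ be the event that none of the
symbols $1,\dots,j$ occupies the same one of the first $k-1$ places in
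both. Then
\[
a=P(G_{m-1})\ \leq\ b=P(G_{m-2})\ \leq\ c=P(G_{m-3}).
\]
In a pair of orderings from $G_{m-3}\setminus G_{m-2}$, the symbol $m-2$
has the same place in both. Exchange it, in the second ordering, with
any of the $m-2$ other symbols. The orderings now disagree at both
affected places, so the new pair lies in $G_{m-2}$. The two places of
the symbol $m-2$ in the new pair tell us which exchange was made, so
this map is one-to-one. Hence $(m-2)(c-b)\leq b$, that is,
$\frac{m-2}{m-1}\,c\leq b$. For $z\in V$, Cauchy--Schwarz gives
$\sum_{x\neq0}z_x^2\geq z_0^2/(m-1)$, and so
\[
z^\top Q_kz=(a-2b+c)z_0^2-c\sum_{x\neq0}z_x^2
\leq\Bigl(a-2b+\frac{m-2}{m-1}\,c\Bigr)z_0^2
\leq(a-b)z_0^2\leq0.
\]
When $k=m$ we have $a<b$, since for $m\geq4$ two orderings can agree at
the symbol $m-1$ and nowhere else. In particular $c>0$. Thus
$z^\top Q_mz<0$ if $z_0\neq0$, and the first equality gives the same
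conclusion if $z_0=0$ and $z\neq0$.

We now compare the strategies. Permuting the steps of a block shows that
every fixed tour has the same chance of missing a uniformly random tour.
In particular, $Q_m$ has constant row sums. As before, the exception
matters only if both players tour in blocks 1 and 2. If one of them
waits in block 3, the chance that his two random tours missed does not
depend on the other player's tours. The other's third tour, if he makes
one, is then still uniform, and nothing changes. There remains the case
in which both tour three times.

Write the law of a player's three starts as $\nu+\delta$, where $\nu$ is
the uniform law used by AW. Clearly $\delta\neq0$. The law $\nu+\delta$
is symmetric in the three starts, so any two of them are independent and
uniform. Hence $\delta$ sums to zero along each coordinate, which means
that $\delta\in V\otimes V\otimes V$. Put
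$R_k=Q_m\otimes Q_m\otimes Q_k$. The constant row sums of $Q_m$ give
$\delta^\top R_k\nu=0$, and so for $1\leq k\leq m$,
\begin{align*}
P(T'>2m+k)-P(T>2m+k)
&=(1-p)^6\bigl[(\nu+\delta)^\top R_k(\nu+\delta)-\nu^\top R_k\nu\bigr]\\
&=(1-p)^6\,\delta^\top R_k\delta .
\end{align*}
Each eigenvalue of the form $R_k$ on $V\otimes V\otimes V$ is a product
of three nonpositive numbers, all of them negative when $k=m$. This
proves \eqref{dom} for $2m<t\leq3m$. For $t\leq2m$ there is equality,
and after step $3m$ both strategies continue as AW, so \eqref{dom} holds
for all $t$.

Summing over $t$ gives $ET'<ET<\infty$. Together with Section 2, this
recovers the theorem of Cembrano, Fischer and Klimm that AW is not
optimal for any $n\geq4$. For $n\geq5$ they also give an explicit lower
bound on the saving of the restarted strategy, which we have not
reproved.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
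\item E.~J. Anderson and R.~R. Weber (1990). The rendezvous problem on
  discrete locations. \emph{Journal of Applied Probability} 27,
  839--851.
\item J. Cembrano, F. Fischer and M. Klimm (2026). Faster symmetric
  rendezvous I: Finitely many locations. arXiv:2604.02058.
\item D. Du (2026). Anderson--Weber is not asymptotically optimal for
  symmetric rendezvous on complete graphs. arXiv:2612.11388.
\item R. Weber (2009). The Anderson--Weber strategy is not optimal for
  symmetric rendezvous search on $K_4$. arXiv:0912.0670.
\item R. Weber (2012). Optimal symmetric rendezvous search on three
  locations. \emph{Mathematics of Operations Research} 37, 111--122.
\end{list}

\end{document}
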